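# Tight Approximation Limits for Opinion-aware Influence Maximization in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opinion-aware influence maximization (OIM) seeks at most $k$ seeds in a directed network of $n$ users so that, under the independent cascade model, the expected number of activated positive users exceeds that of negative users by as much as possible. Wang and Wang gave a guarantee for OIM that combines an additive error with a data-dependent factor derived from modular bounds. This paper determines how far such guarantees can be improved. We give an explicit data-dependent bound that is attainable in randomized polynomial time up to $\varepsilon n$, and is NP-hard to exceed by $\varepsilon n$, for every small $\varepsilon>0$. Consequently, unless NP $\subseteq$ BPP, the threshold for the additive error is $\frac{e}{2e-1}n\approx0.613n$. We then prove a dichotomy for estimating the optimum in time $f(k)\,n^{O(1)}$. If the Parameterized Inapproximability Hypothesis holds against randomized algorithms, the threshold is unchanged. Otherwise, error $\varepsilon n$ is attainable for every $\varepsilon>0$.

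## I. Introduction

Influence maximization (IM) [2] models the choice of initial users for a word-of-mouth campaign. Its approximability under the independent cascade (IC) model is settled: greedy selection approaches the ratio $1-1/e$, and doing better is NP-hard [2], [3]. However, a campaign also reaches users who dislike the product. Wang and Wang [1] therefore study opinion-aware influence maximization (OIM), whose objective $\sigma=\sigma^+-\sigma^-$ subtracts the spread among negative users from the spread among positive users.

Their algorithm sandwiches $\sigma$ between modular functions. One of its bounds, in its simplest form, charges each seed separately for the negative users that it reaches:
$$\overline\sigma^-(S)=\sum_{v\in S}\sigma^-(\{v\}).$$
Their guarantee is a data-dependent multiple of the optimum minus an additive error, and the multiple has no positive lower bound. This leaves two questions. What is the strongest guarantee that the modular bound can support? How much additive error is needed to remove the dependence on the data?

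We answer both questions using the function
$$\Psi(x,y,z)=\max_{0\le t\le1}\Big\{x(1-e^{-t})-z\big(1-e^{-ty/z}\big)\Big\}.\tag{1}$$
Here $x=\sigma^+(O)$ and $y=\overline\sigma^-(O)$ describe a benchmark seed set $O$, and $z$ is the number of negative users. For directed networks and a budget of at most $k$ seeds, our contributions are the following.

- We give a randomized polynomial-time algorithm that attains $\Psi(x,y,z)-\varepsilon x-1$ against every benchmark. (Section IV)
- We prove that attaining $\Psi+\varepsilon n$ is NP-hard, even when the benchmark reaches almost no negative users. In particular, it is NP-hard to find a nonempty campaign that breaks even when the optimum is at least $0.61n$, whereas an optimum of $0.62n$ allows a linear gain in polynomial time. (Section V)
- We prove that the optimum can be estimated in fixed-parameter time with error $cn$, for some $c<\frac{e}{2e-1}$, if and only if the randomized Parameterized Inapproximability Hypothesis (PIH) fails. In that case every $c>0$ is attainable. (Section VI)

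## II. Related Work

Three lines of research are relevant here.

**Influence Maximization with Losses:** Sandwich approximation is due to Lu *et al.* [4], and the modular bounds in [1] follow Iyer and Bilmes [5]. Multiplicative inapproximability is known for differences of submodular functions [5], for another opinion model [6], and for differences of influence functions [7]. Covering problems with desirable and undesirable elements are studied in [8], [9]. These results do not identify the best additive error for OIM.

**Submodular Gain with Modular Cost:** Applied with the cost $\overline\sigma^-$, the algorithm of Harshaw *et al.* [10] gives $(1-1/e)x-y$. Guarantees of the form $(1-e^{-t})x-ty$, and their optimality for general submodular gains, appear in [11], [12]. These are the closest earlier guarantees that we know. The function $\Psi$ improves on them for $t\le1$ by exploiting the saturation of negative influence. Our lower bound applies to the true objective, on instances where the modular cost greatly overstates the benchmark's loss.

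**Parameterized Approximation:** PIH was introduced by Lokshtanov *et al.* [13]. Guruswami *et al.* [14] derived it from the Exponential Time Hypothesis, which has since been refuted (see [15]). Cohen-Addad *et al.* [16] adapted Feige's reduction [3] to parameterized maximum coverage, and Karthik *et al.* [17] proved a converse reduction from that problem to PIH. Section VI extends this converse to negative users. The new difficulty is to certify that a user is reached by *none* of the seeds. To do so, we borrow from [14] the idea of running one local test on many coordinates in parallel.

## III. Problem Formulation

Let $[n]=\{1,\dots,n\}$. A network is a directed graph on a set $V$ of $n$ users, with a probability on each edge. The users are partitioned into positive, neutral, and negative sets $V^+,V^0,V^-$. In [1], this partition is obtained by thresholding scores of latent vectors. One-dimensional vectors already realize every partition, so we treat it as part of the input.

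A *live-edge graph* retains each edge independently with its probability. The *reverse reachable (RR) set* $R_u$ consists of the users that can reach $u$ in that graph [18]. The exact spreads under the IC model are
$$\sigma^\pm(S)=\sum_{u\in V^\pm}\Pr[R_u\cap S\ne\emptyset].$$

**Definition 1 (OIM).** Given a network and $k\in[n]$, call $S\subseteq V$ *feasible* if $|S|\le k$. The goal is to maximize $\sigma(S)=\sigma^+(S)-\sigma^-(S)$ over feasible sets. The maximum is denoted by $\mathrm{OPT}$. An *estimate with error* $cn$ is a number in $[\mathrm{OPT}-cn,\mathrm{OPT}]$.

The definition in [1] asks for exactly $k$ seeds, while its algorithm is specified to return at most $k$. Our algorithms use the latter convention. Theorem 2 holds under either one.

We interpret the second term of (1) as zero when $z=0$. The function $\Psi$ is nonnegative, homogeneous of degree one, nondecreasing in $x$, and nonincreasing in $y$ and $z$.

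**Example 1.** Suppose that $y=z=0.6x$. Maximizing $\sigma^+$ alone guarantees $(1-1/e)x-z\approx0.03x$. The modular-cost bound is $\max_t\{(1-e^{-t})x-ty\}\approx0.09x$. In comparison, $\Psi=0.4(1-1/e)x\approx0.25x$.

**Complexity Assumptions:** Algorithms may be randomized with bounded error, and both hypotheses below are understood against such algorithms. An *FPT* algorithm runs in polynomial time multiplied by a computable function of the parameter, which is $k$ for OIM.

- *Satisfiability Hypothesis (SH)* (see [15]): for no $\delta>0$ can 3SAT formulas of size $m$ be decided in time $2^{O(m^{1-\delta})}$.
- *PIH*: for some $\eta>0$, no FPT algorithm distinguishes satisfiable instances of binary constraint satisfaction (2-CSP) from instances in which every assignment violates at least an $\eta$ fraction of the constraints. The parameter is the number of constraints, and the alphabet is part of the input.

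We use this algorithmic form of PIH throughout. The original formulation [13] asserts W[1]-hardness.

## IV. Our Algorithm

We first replace the spreads by RR-set estimates. We then round the standard linear program for coverage by independent sampling.

### A. Influence Estimation

Set $\xi=1/(k+4)$ and $z=|V^-|$. Sample $l$ live-edge graphs, and let $\mathcal R^\pm$ be the multiset of RR sets of all users of $V^\pm$ in all samples. Define
$$\hat\sigma^\pm(S)=\frac1l\,\big|\{R\in\mathcal R^\pm:R\cap S\ne\emptyset\}\big|,\qquad\hat\sigma=\hat\sigma^+-\hat\sigma^-.$$
As in [1], Hoeffding's inequality and a union bound show that some $l=O(n^2\xi^{-2}k\log(n+1))$ ensures, with probability at least $0.99$,
$$|\hat\sigma^\pm(S)-\sigma^\pm(S)|\le\xi\quad\text{for all feasible }S.\tag{2}$$

### B. Seed Selection

For $p\in\mathbb R_{\ge0}^V$, write $p(R)=\sum_{v\in R}p_v$. For $Y\in[0,kz]$, consider the linear program
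$$\max\ \frac1l\sum_{R\in\mathcal R^+}\min\{1,p(R)\}\quad\text{s.t.}\quad p(V)\le k,\quad\frac1l\sum_{R\in\mathcal R^-}p(R)\le Y.\tag{3}$$
For $t\in[0,1]$, let $g_t(u)=1-(1-tu/k)^k$. On $[0,k]$, this function is concave, nondecreasing, and 1-Lipschitz. Terms multiplied by $z$ below are zero if $z=0$.

**Lemma 1.** *From a solution of (3) with value $X$, and any rational $t\in[0,1]$, one can compute in polynomial time a feasible $S$ with*
$$\hat\sigma(S)\ge X(1-e^{-t})-z\,g_t(Y/z).$$

*Proof.* Make $k$ independent draws. Each selects user $v$ with probability $tp_v/k$, and selects nobody with the remaining probability. The resulting set meets $R$ with probability $g_t(p(R))$.

Concavity and monotonicity give $g_t(u)\ge\min\{1,u\}g_t(1)\ge\min\{1,u\}(1-e^{-t})$. Hence $\mathbb E[\hat\sigma^+(S)]\ge X(1-e^{-t})$. There are $lz$ negative RR sets, and their average value of $p(R)$ is at most $Y/z$. Jensen's inequality gives $\mathbb E[\hat\sigma^-(S)]\le z\,g_t(Y/z)$.

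After any draws have been fixed, the probability of meeting $R$ still has a closed form. The method of conditional expectations therefore finds the required set. ∎

> **Algorithm 1: ThinnedRounding**
>
> **Input:** an OIM instance and $\varepsilon>0$. **Output:** a feasible set.
>
> 1. Sample $\mathcal R^+$ and $\mathcal R^-$.
> 2. If $k\le1/\varepsilon$, return the feasible set maximizing $\hat\sigma$ by enumeration.
> 3. Solve (3) for every multiple $Y$ of $1/l$ in $[0,kz]$.
> 4. Round each solution by Lemma 1 for every multiple $t$ of $\xi/n$ in $[0,1]$.
> 5. Return the rounded set with the largest $\hat\sigma$.

**Theorem 1.** *For fixed $\varepsilon>0$, Algorithm 1 runs in polynomial time. With probability at least $0.99$, its output satisfies, for every feasible $O$,*
$$\sigma(S)\ge\Psi\big(\sigma^+(O),\overline\sigma^-(O),|V^-|\big)-\varepsilon\sigma^+(O)-1.$$

*Proof.* There are polynomially many choices of $Y$ and $t$, which gives the time bound. Assume (2). Put $x=\sigma^+(O)$ and $y=\overline\sigma^-(O)$, and let $t$ attain the maximum in (1).

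Suppose first that $k\le1/\varepsilon$. Retain each member of $O$ independently with probability $1-e^{-t}$. The retained set meets an RR set $R$ with probability $1-e^{-t|R\cap O|}$. Its expected positive spread is thus at least $x(1-e^{-t})$. Since $\sum_{u\in V^-}\mathbb E|R_u\cap O|=y$, Jensen's inequality bounds its expected negative spread by $z(1-e^{-ty/z})$. Therefore $\mathrm{OPT}\ge\Psi$, and Step 2 loses at most $4\xi\le1$.

Now let $k>1/\varepsilon$. One enumerated value is $Y=\sum_{v\in O}\hat\sigma^-(\{v\})\le y+k\xi$. For this value, the indicator vector of $O$ is feasible in (3) and has value at least $x-\xi$. Rounding $t$ down to the grid loses at most $\xi$, and passing from $\hat\sigma(S)$ to $\sigma(S)$ loses at most $2\xi$. Lemma 1 and the Lipschitz property give
$$\sigma(S)\ge x(1-e^{-t})-z\,g_t(y/z)-(k+4)\xi.$$
For $0\le u\le k$, we have $e^u(1-u/k)^k\ge(1-u^2/k^2)^k\ge1-u^2/k$. Together with $u^2\le e^u-1$, this yields
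$$1-(1-u/k)^k\le(1+1/k)(1-e^{-u}).$$
Apply this with $u=ty/z$. Since $\Psi\ge0$, we have $z(1-e^{-ty/z})\le x$. Thus $\sigma(S)\ge\Psi-x/k-1$. ∎

## V. Our Lower Bound

We now show that Theorem 1 is tight for all proportions of $x,y,z$, and then derive the additive threshold.

### A. Source Problem

A *Label Cover* instance consists of a biregular bipartite multigraph $(U,W,F)$, nonempty label sets $\Lambda_u$ for $u\in U$, an alphabet $\Sigma$ for $W$, and a map $\pi_f:\Lambda_u\to\Sigma$ for each edge $f=(u,w)$. A labeling satisfies $f$ if $\pi_f$ sends the label of $u$ to that of $w$. The *value* is the largest fraction of edges satisfied by one labeling. The next lemma collects standard facts.

**Lemma 2.** *For every fixed $s\in(0,1)$, there is a bound on $|\Sigma|$ under which distinguishing value $1$ from value at most $s$*

*(a) is NP-hard;*

*(b) is impossible under SH in time $M^{O(|U|^{1-\delta})}$ for any $\delta\in(0,1)$, where $M$ is the instance size;*

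*(c) is impossible under PIH in FPT time with parameter $|U|$.*

*Proof.* For fixed $s$, Moshkovitz and Raz [19] reduce 3SAT of size $m$ in polynomial time to this problem, with $m^{1+o(1)}$ vertices and edges and constant-size alphabets. See [20, Theorem 10] for the biregular formulation. This gives (a) and (b).

For (c), take a 2-CSP in which each constraint is individually satisfiable. Expander replacement [21, Lemma 4.1] makes its constraint graph regular, changing the gap and the number of constraints by constant factors. Let $\eta$ be the resulting gap.

Create a left vertex for each constraint, labeled by its satisfying pairs. Encode values by the binary Hadamard code, and create a right vertex for each variable and code position. Join each constraint to all positions of its two variables, projecting to the corresponding bits. This instance is biregular, has polynomial size, and preserves satisfiability.

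Given a labeling, decode each variable to a nearest codeword. If the decoded assignment violates a constraint, then the label of that constraint differs from it at some variable. The codeword of this differing value disagrees with at least a quarter of that variable's bits. Thus, in the no-case, the value is at most $1-\eta/8$.

Rao's theorem [22] states that $j$-fold parallel repetition reduces the value of a projection game from at most $1-\zeta$ to $\exp(-\Omega(\zeta^2j))$, independently of the alphabets. A constant number of repetitions gives (c). ∎

### B. Network Construction

Fix positive rationals $x,y,z$ with $x+z=1$, and let $0<\varepsilon<x/10$. Set
$$\gamma=\frac\varepsilon4,\quad\lambda=\frac yz,\quad D=\left\lceil\frac{\max\{1,\lambda\}}\gamma\right\rceil,\quad H=\frac D\gamma,\quad s=\frac{\gamma}{D^2H^2}.$$
Take a Label Cover instance from Lemma 2, and add unused symbols until $|\Sigma|\ge\max\{D/\gamma,D/\lambda\}$. Then $r=\lfloor\lambda|\Sigma|/D\rfloor$ is a positive constant and
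$$\lambda-\gamma\le rD/|\Sigma|\le\lambda.\tag{4}$$

A *star* is a tuple $Z=(f_1,\dots,f_D)$ of edges with a common right endpoint, with repetitions allowed. Let $u_j$ be the left endpoint of $f_j$. By biregularity, a uniform star consists of $D$ independent uniform edges at a uniform right vertex, and each $u_j$ is uniform in $U$.

Set $k=|U|$. The network has three kinds of users, and all edges have probability one.

- **Candidates.** There is a neutral user $(u,q)$ for each $u\in U$ and $q\in\Lambda_u$. It *offers* symbol $c$ in slot $j$ of $Z$ if $u_j=u$ and $\pi_{f_j}(q)=c$.
- **Positive users.** A positive type is a pair $(Z,\phi)$ with $\phi:\Sigma\to[D]$. A candidate points to all users of this type if it offers some symbol $c$ in slot $\phi(c)$ of $Z$.
- **Negative users.** A *token* is a pair $(Z,c)$, and a candidate *holds* it if it offers $c$ in some slot of $Z$. A negative type is an $r$-tuple of tokens. A candidate points to all users of this type if it holds at least one of these tokens.

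The positive users form Feige's partition gadget [3]. The tokens charge for distinct labels, as in the usual reductions to Red-Blue Set Cover (see [8]). Building both on the same stars makes one parameter control both spreads.

Let $n_0$ be the number of candidates. Choose a polynomially bounded integer $N\ge n_0/\gamma$ such that $xN$ users can be divided equally among the positive types and $zN$ among the negative types. Then $n=N+n_0$ and $N\ge(1-\gamma)n$. Since $D,|\Sigma|,r$ are constants, the construction takes polynomial time.

**Lemma 3.** *If the Label Cover value is $1$, some $O$ with $|O|=k$ satisfies*
$$\sigma^+(O)=xN,\qquad\overline\sigma^-(O)\le yN,\qquad\sigma^-(O)\le\gamma N.$$

*Proof.* Select the candidates of a satisfying labeling. In each star, they offer only the label $c$ of the right endpoint, and they offer it in every slot. In particular, they offer it in slot $\phi(c)$, so all positive users are reached.

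Together they hold a $1/|\Sigma|$ fraction of the tokens. By a union bound, they reach at most an $r/|\Sigma|\le\lambda/D\le\gamma$ fraction of the negative users.

Each held token is held by at most $D$ members of $O$. The fractions of tokens held by the individual members therefore sum to at most $D/|\Sigma|$. The same union bound gives $\overline\sigma^-(O)\le zN\cdot rD/|\Sigma|\le yN$. ∎

**Lemma 4.** *If the Label Cover value is at most $s$, then $\mathrm{OPT}\le(\Psi(x,y,z)+4\gamma)N$.*

*Proof.* Let $S$ be feasible. Non-candidates have no outgoing edges, so deleting them from $S$ decreases $\sigma(S)$ by at most $k\le\gamma N$. It suffices to prove the bound $(\Psi+3\gamma)N$ for sets of candidates.

Let $S_u=\{q:(u,q)\in S\}$, so that $\mathbb E_u|S_u|\le1$. For a uniform star, define
$$P_j=\pi_{f_j}(S_{u_j}),\qquad Q=\Big|\bigcup_jP_j\Big|,\qquad t=\frac{\mathbb E[Q]}D\in[0,1].$$

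We first show that $P_1,\dots,P_D$ are pairwise disjoint with probability at least $1-2\gamma$. By Markov's inequality, some $|S_{u_j}|$ exceeds $H$ with probability at most $D/H=\gamma$. Fix $j\ne j'$, and let $\theta$ be the probability that $|S_{u_j}|,|S_{u_{j'}}|\le H$ and $P_j\cap P_{j'}\ne\emptyset$.

Label each $u$ uniformly from $S_u$. Independently, let each $w$ choose a uniform incident edge and project a uniform label from the list of its left endpoint. Use arbitrary labels when lists are empty. A uniform edge and the edge chosen by its right endpoint are distributed as $(f_j,f_{j'})$. The expected fraction of satisfied edges is therefore at least $\theta/H^2$, so $\theta\le H^2s$. Summing over pairs of slots gives at most $D^2H^2s=\gamma$, as required.

When the sets $P_j$ are disjoint, each of the $Q$ symbols is offered in exactly one slot. A uniform $\phi$ then gives a reached type with probability $1-(1-1/D)^Q$. By Jensen's inequality and $(1-1/D)^D\ge e^{-1}(1-1/D)$,
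$$\frac{\sigma^+(S)}{xN}\le1-(1-1/D)^{tD}+2\gamma\le1-e^{-t}+3\gamma.$$
On the other hand, $S$ holds exactly a $tD/|\Sigma|$ fraction of the tokens. By (4),
$$\frac{\sigma^-(S)}{zN}=1-\left(1-\frac{tD}{|\Sigma|}\right)^r\ge1-e^{-t\lambda}-\gamma.$$
Subtracting and using $x+z=1$ gives $\sigma(S)\le(\Psi+3\gamma)N$. ∎

Call a promise problem on OIM instances *hard* if it is NP-hard, has no $n^{O(k^{1-\delta})}$-time algorithm for any $\delta\in(0,1)$ under SH, and has no FPT algorithm under PIH.

**Theorem 2.** *Fix positive rationals $x,y,z$ with $x+z=1$, and $0<\varepsilon<x/10$. On two-layer directed networks with unit probabilities and $|V^-|\le zn$, it is hard to distinguish the following cases:*

- *Some $O$ with $|O|=k$ has $\sigma^+(O)\ge(x-\varepsilon)n$, $\overline\sigma^-(O)\le yn$, and $\sigma^-(O)\le\varepsilon n$.*
- *Every feasible $S$ has $\sigma(S)\le(\Psi(x,y,z)+\varepsilon)n$.*

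*Proof.* The cases are disjoint because $\Psi\le(1-1/e)x$ and $3\varepsilon<x/e$. The reduction takes polynomial time and has $k=|U|$. The theorem follows from Lemmas 2–4 and $(1-\gamma)n\le N\le n$. ∎

### C. Additive Threshold

Let $c^*=\frac e{2e-1}$ and $\psi(x)=\max\{0,(2-1/e)x-1\}$. Thus $\psi(x)=0$ exactly when $x\le c^*$.

**Theorem 3.** *For each rational $x\in(0,1)$ and all sufficiently small $\varepsilon>0$:*

*(a) A feasible set with $\sigma(S)\ge(\psi(\mathrm{OPT}/n)-\varepsilon)n$ can be found in polynomial time.*

*(b) It is hard to distinguish $\mathrm{OPT}\ge(x-\varepsilon)n$ from $\mathrm{OPT}\le(\psi(x)+\varepsilon)n$.*

*(c) It is hard to distinguish $\mathrm{OPT}\ge(c^*-\varepsilon)n$ from the case that every nonempty feasible set has $\sigma(S)<0$.*

*Consequently, for fixed $\alpha\in(0,1]$, the guarantee $\sigma(S)\ge\alpha\,\mathrm{OPT}-cn$ is attainable in polynomial time if $c>\alpha c^*$. It is not attainable if $c<\alpha c^*$, unless NP $\subseteq$ BPP.*

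*Proof.* (a) For an optimal $O$, we have $\sigma^+(O)\ge\mathrm{OPT}$ and $|V^-|\le n-\mathrm{OPT}$. Taking $t\in\{0,1\}$ in (1) gives $\Psi\ge\psi(\mathrm{OPT}/n)\,n$. Apply Theorem 1 with $\varepsilon/2$, and solve instances with $n<2/\varepsilon$ exactly.

(b) Put $z=1-x$ and $y=\lambda z$. Separating the cases $t\le\lambda^{-1/2}$ and $t>\lambda^{-1/2}$ gives
$$\Psi(x,y,z)\le\psi(x)+\lambda^{-1/2}+e^{-\sqrt\lambda}.$$
Apply Theorem 2 with $\varepsilon/2$ and a sufficiently large $\lambda$.

(c) Apply (b) with error $\varepsilon'=\varepsilon/10$ and a rational $x\in[c^*-\varepsilon',c^*]$. Add a directed cycle of $\lfloor\varepsilon'n\rfloor+1$ negative users, and an edge into it from every old user, all with probability one. Every nonempty seed set reaches the whole cycle. In the no-case its value is therefore negative. In the yes-case the optimum remains at least a $c^*-\varepsilon$ fraction of the new number of users, for large $n$.

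Finally, $\psi(x)\ge\alpha(x-c^*)$ for all $x$, which gives the upper bound. If $c<\alpha c^*$, the stated guarantee yields a set of positive value in the yes-case of (c), for small $\varepsilon$. Its value can be checked exactly because all probabilities equal one. ∎

## VI. A Parameterized Dichotomy

Seed budgets are often small, so it is natural to allow FPT time. Under PIH, Theorem 3 shows that this does not improve the threshold. We now prove that PIH is also necessary for that conclusion.

### A. Influence Sketching

Fix $\varepsilon\in(0,1)$. Given an OIM instance and integers $a,b\in[n]$, the *two-target problem* asks us to distinguish:

- **Yes:** some feasible $S$ has $\sigma^+(S)\ge a$ and $\sigma^-(S)\le b$.
- **No:** no feasible $S$ has $\sigma^+(S)\ge(1-\varepsilon)a$ and $\sigma^-(S)\le(1+\varepsilon)b$.

In this section, set $\gamma=\varepsilon/128$, $K=\lceil4k/\gamma^2\rceil$, and $\ell=\lceil\log_2(n+1)\rceil$.

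A *positive sample* picks each $u\in V^+$ with probability $1/(2n)$ and returns a fresh RR set of $u$. With the remaining probability it returns $\emptyset$. A *positive bundle* is the union of $\lceil n/a\rceil$ independent positive samples. It meets $S$ with probability $\varphi_a(\sigma^+(S))$, where
$$\varphi_a(u)=1-\left(1-\frac u{2n}\right)^{\lceil n/a\rceil}.$$
Define negative bundles in the same way from $V^-$ and $b$. Draw independent bundles $B^\pm_{j,t}$ for $j\in[K]$ and $t\in[\ell]$. Let $F^\pm(S)$ be the fraction of bundles of the given sign that meet $S$. Put $\alpha=\varphi_a(a)-\gamma$ and $\beta=\varphi_b(b)+\gamma$.

**Lemma 5.** *We have $\alpha>\gamma$. With probability at least $0.99$, the following holds. In the yes-case, some feasible $S$ satisfies*
$$F^+(S)\ge\alpha,\qquad F^-(S)\le\beta.\tag{5}$$
*In the no-case, no feasible $S$ satisfies*
$$F^+(S)\ge\alpha-2\gamma,\qquad F^-(S)\le\beta+2\gamma.\tag{6}$$

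*Proof.* Since $1-v\ge4^{-v}$ on $[0,1/2]$ and $n/a\le\lceil n/a\rceil\le2n/a$, we have $\varphi_a'\ge1/(32a)$ on $[0,\min\{2a,n\}]$. The same holds with $b$ in place of $a$. In particular, $\varphi_a(a)\ge1/32>2\gamma$.

There are at most $2^{k\ell}$ feasible sets. By Hoeffding's inequality, all values $F^\pm(S)$ are within $\gamma$ of their means, except with probability $4\cdot2^{k\ell}e^{-8k\ell}<0.01$. This gives the yes-case. Moreover, (6) then implies
$$\varphi_a(\sigma^+(S))\ge\varphi_a(a)-\varepsilon/32,\qquad\varphi_b(\sigma^-(S))\le\varphi_b(b)+\varepsilon/32.$$
The derivative bounds give $\sigma^+(S)\ge(1-\varepsilon)a$ and $\sigma^-(S)\le(1+\varepsilon)b$, which is impossible in the no-case. ∎

### B. Seed Verification

We next separate (5) from the failure of (6) with a constant number of queries to a proof. Checking random seed–bundle pairs is insufficient: each seed could hide a different $1/k$ fraction of the negative bundles. Our verifier instead detects even one incorrect incidence of the seed that it examines.

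We use the following dictator test [23, Section 7.1]. For a finite set $\mathcal M$, a *dictator* is a map from $\{0,1\}^{\mathcal M}$ to $\{0,1\}$ of the form $h\mapsto h(M)$, with $M\in\mathcal M$. There are an absolute constant $C$ and a nonadaptive three-query test that always accepts dictators, such that any map rejected with probability at most $\delta$ is within relative distance $C\delta$ of a dictator.

**Lemma 6.** *There is $\eta=\eta(\varepsilon)>0$ for which one can construct, in FPT time, a list of 2-CSP instances with these properties. The length of the list and the numbers of constraints are bounded in terms of $k$ and $\varepsilon$. If a feasible set satisfies (5), some instance is satisfiable. If no feasible set satisfies (6), every assignment to every instance violates at least an $\eta$ fraction of its constraints.*

*Proof.* For a user $v$ and $t\in[\ell]$, let $s_t(v)\in\{0,1\}^{2K}$ record which of the bundles $B^\pm_{j,t}$ contain $v$. Let $\mathcal M$ be the set of binary matrices with rows indexed by $[k]$ and columns by $[K]\times\{+,-\}$. Define Boolean functions on $\mathcal M$ as follows:

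- $h_{i,\rho}(M)$ is the inner product modulo two of row $i$ with $\rho\in\{0,1\}^{2K}$.
- $h^+_{i,j}(M)=1$ if and only if $i$ is the first row with a one in column $(j,+)$.
- $h^-_j(M)=1$ if and only if column $(j,-)$ contains a one.

Let $L=\lceil k/\gamma\rceil$. Enumerate all integers $a_{ij},b_j\in\{0,\dots,L\}$ with
$$\sum_{i,j}a_{ij}\ge(\alpha-\gamma)KL,\qquad\sum_jb_j\le(\beta+\gamma)KL.\tag{7}$$
Each choice defines a verifier. Its proof consists of users $v_1,\dots,v_k$ and a symbol $T[h]\in\{0,1\}^\ell$ for every $h:\mathcal M\to\{0,1\}$. To *read* $h$, the verifier picks a fresh uniform function $g$ and computes $T[h\oplus g]\oplus T[g]$. It accepts if all four tests pass:

1. Run the dictator test on every coordinate of $T$, using the same three queries for all coordinates.
2. Pick a uniform $h$, and check that reading $h$ returns $T[h]$.
3. Pick $(i,j)$ with probability proportional to $a_{ij}$, and pick a uniform $\rho$. Check that reading $h_{i,\rho}$ returns $(\langle\rho,s_t(v_i)\rangle\bmod2)_{t\in[\ell]}$. Also check that reading $h^+_{i,j}$ returns at least $a_{ij}\ell/L$ ones.
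4. Pick a uniform $j$, and check that reading $h^-_j$ returns at most $b_j\ell/L$ ones.

The verifier makes at most 13 nonadaptive queries to symbols with $O(n)$ possible values. The numbers of symbols and of equally likely random choices are bounded in terms of $k$ and $\varepsilon$.

*Completeness.* Suppose that $S$ satisfies (5). It is nonempty, so list it as $v_1,\dots,v_k$, with repetitions if necessary. Let $M_t$ have rows $s_t(v_1),\dots,s_t(v_k)$, and set
$$T[h]=(h(M_t))_t,\quad a_{ij}=\Big\lfloor\frac L\ell\sum_th^+_{i,j}(M_t)\Big\rfloor,\quad b_j=\Big\lceil\frac L\ell\sum_th^-_j(M_t)\Big\rceil.$$
Rounding changes each sum in (7) by at most $kK\le\gamma KL$. Thus (7) holds, and all tests always pass.

*Soundness.* Suppose that a proof is rejected with probability at most $\delta=\min\{\gamma/26,1/(4C)\}$. By Test 1, each coordinate $t$ of $T$ is within distance $1/4$ of a dictator $h\mapsto h(M_t)$. Define $T^*[h]=(h(M_t))_t$.

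If $T[h]$ and $T^*[h]$ differ in coordinate $t$, then reading $h$ returns $h(M_t)$ in that coordinate with probability at least $1/2$, and Test 2 rejects. Hence $T[h]\ne T^*[h]$ for at most a $2\delta$ fraction of all $h$. It follows that reading any fixed $h$ returns the entire vector $T^*[h]$ with probability at least $1-4\delta$.

Replace the three reads in Tests 3 and 4 by the corresponding values of $T^*$. These tests then reject with probability at most $13\delta$.

Call $i$ *honest* if row $i$ of $M_t$ equals $s_t(v_i)$ for every $t$, and let $S=\{v_i:i\text{ is honest}\}$. A dishonest $i$ fails the inner-product check for at least half of all $\rho$. Therefore, the pairs $(i,j)$ for which $i$ is honest and $\sum_th^+_{i,j}(M_t)\ge a_{ij}\ell/L$ carry at least a $1-26\delta$ fraction of the weight $\sum a_{ij}$.

Each positive bundle is counted by at most one row, and a bundle counted by an honest row meets $S$. Thus
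$$F^+(S)\ge(1-26\delta)(\alpha-\gamma)\ge\alpha-2\gamma.$$
Every negative bundle $B^-_{j,t}$ that meets $S$ has $h^-_j(M_t)=1$. The bound in Test 4 fails for at most a $13\delta$ fraction of the indices $j$, so
$$F^-(S)\le\beta+\gamma+13\delta\le\beta+2\gamma.$$
Hence $S$ satisfies (6).

*Conversion to 2-CSP.* Use the proof symbols as variables. Add one variable for each random choice, ranging over its accepting answer tuples. If some random choice has no accepting tuple, discard this verifier. Join each new variable to the at most 13 symbols that it queries by consistency constraints. The alphabet has size $O(n^{13})$. A proof that is always accepted gives a satisfying assignment, and every rejecting random choice forces a violated constraint. The lemma follows with $\eta=\delta/13$. ∎

**Theorem 4.** *The following statements are equivalent.*

1. *PIH fails.*
2. *For every fixed $\varepsilon\in(0,1)$, the two-target problem has an FPT algorithm.*
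3. *For every fixed $c>0$, OPT can be estimated with error $cn$ in FPT time.*
4. *For some $c<\frac e{2e-1}$, OPT can be estimated with error $cn$ in FPT time.*

*Proof.* (1 ⇒ 2) If PIH fails, there is an FPT algorithm for 2-CSP with the gap $\eta$ of Lemma 6. Run it on every instance in the list, with enough repetitions to make the total error probability at most $0.01$. Accept if any instance is accepted. Lemmas 5 and 6 give correctness.

(2 ⇒ 3) Run the two-target algorithm, with amplified success probability, for all $a,b\in[n]$. Output the maximum of zero and the values $(1-\varepsilon)a-(1+\varepsilon)b$ over accepted pairs. An accepted pair is not a no-instance, so the output is at most OPT. If $\mathrm{OPT}\ge1$ and $O$ is optimal, then the pair $a=\lfloor\sigma^+(O)\rfloor$, $b=\max\{1,\lceil\sigma^-(O)\rceil\}$ is accepted. The output is thus always at least $\mathrm{OPT}-2\varepsilon n-2$. Take $\varepsilon\le c/4$, and solve instances with $n<4/c$ exactly.

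(3 ⇒ 4) This is immediate.

(4 ⇒ 1) Take $\varepsilon<c^*-c$ in Theorem 3(c). The estimate is positive in the yes-case and at most zero in the no-case. It therefore solves in FPT time a problem that has no such algorithm under PIH. ∎

Theorem 4 concerns estimating the optimum. Its proof also produces seeds if the 2-CSP algorithm returns nearly satisfying assignments, since we can then try all subsets of $\{v_1,\dots,v_k\}$. We do not claim that a decision algorithm alone suffices for this.

## VII. Conclusion

For directed networks and at most $k$ seeds, we identified the best polynomial-time guarantee for OIM in terms of a benchmark's positive spread, its modular negative cost, and the number of negative users, up to $\varepsilon n$ and assuming NP $\not\subseteq$ BPP. It yields the additive threshold $\frac e{2e-1}n$, which persists for time $n^{O(k^{1-\delta})}$ under SH. For estimating the optimum in FPT time, the threshold is either the same or zero, according to whether PIH holds. It remains open whether the failure of PIH also yields an FPT algorithm that finds the seeds.
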